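# A short proof of the null limit of the partial-effect test in Fréchet regression on Bures–Wasserstein manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Li showed that their statistic for partial effects in Bures–Wasserstein Fréchet regression converges under the null hypothesis to a weighted sum of chi-squared variables. We give a short, self-contained proof, with the same assumptions and the same limit. The original argument rests on a uniform, nearly root-$n$ error bound for the estimator and on the decomposition of a third-order V-statistic. Ours uses neither. An exact least-squares identity makes the approximation errors multiplicative, so any polynomial rate of consistency suffices. One covering argument supplies such a rate.

*Some key words:* Fréchet regression; Least-squares residual; Optimal transport; Singular value decomposition; Weighted chi-squared limit.

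## 1. Introduction

Studies of gene co-expression and brain connectivity often produce one covariance matrix per subject. A basic question is whether these matrices vary with a covariate, such as age, once other covariates have been taken into account.

The Fréchet regression of Petersen & Müller (2019) provides a model for such responses. Petersen et al. (2021) constructed tests for univariate distributions under the Wasserstein metric. For covariance matrices under the Bures–Wasserstein metric, Kroshnin et al. (2021) proved a central limit theorem for barycentres, and Xu & Li (2025a) tested the overall effect of the covariates. Partial effects were treated with sample splitting by Xu (2025) and without it by Xu & Li (2025b). Song et al. (2026) and Cai et al. (2026) cover general metric spaces, using different statistics randomized by multipliers.

The main result of Xu & Li (2025b), their Theorem 2, identifies the null limit of their statistic. The only proof we know is theirs, which has three parts. It imports a uniform error bound of order $n^{-1/2}$, up to logarithms, from Xu & Li (2025a, Theorem 6), whose proof takes about thirty pages in the preprint version. It then expands three terms separately, with uniform remainders of order nearly $n^{-1}$. Finally, it splits a third-order V-statistic into U-statistics and applies their limit theory.

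In this paper we prove the theorem without using any result from those papers. We write the estimation error exactly as a random linear map applied to an average of centred residuals. The averages need to be controlled only in a sum of squares, and the linear map needs only to be consistent. Its consistency follows from a crude bound on the values of the objective, which both locates the minimizer and, through a second difference, controls the Hessian. The limit then comes from the finite-dimensional central limit theorem.

The statistic, its limit and the reference covariates below are due to Xu and Li, and the individual tools are classical. Localizing a minimizer and expanding its first-order condition is standard M-estimation (van der Vaart, 1998, Ch. 5), which Xu and Li also follow. The residual identity is that of misspecified least squares (White, 1980). The second-difference step is Landau–Kolmogorov interpolation. The truncation in Lemma 2 adapts the usual argument for degenerate U-statistics (Serfling, 1980, §5.5.2).

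We write $[n]=\{1,\ldots,n\}$. The symmetric and the positive definite $d\times d$ matrices form the sets $\mathbb S^d$ and $\mathbb S^d_{++}$, with Frobenius inner product $\langle\cdot,\cdot\rangle_{\rm F}$ and norm $\|\cdot\|_{\rm F}$. The symbol $\|\cdot\|$ denotes a Euclidean norm or the induced norm of a linear or multilinear map. All dimensions are fixed.

## 2. Fréchet regression on the Bures–Wasserstein manifold

### 2.1. General formulation

The Bures–Wasserstein distance on $\mathbb S^d_{++}$ is given by
$$
W^2(S,Q)=\operatorname{tr}S+\operatorname{tr}Q-2\phi(S,Q),\qquad \phi(S,Q)=\operatorname{tr}\{(Q^{1/2}SQ^{1/2})^{1/2}\}.
$$
Let $R_i=(X_i,Q_i)$, $i\in[n]$, be independent copies of $R=(X,Q)\in\mathbb R^p\times\mathbb S^d_{++}$, which has law $P$. Let $\mu,\Sigma$ be the mean and covariance of $X$, and $\hat\mu,\hat\Sigma$ their empirical versions, with divisor $n$. Put
$$
\begin{aligned}
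w(x,x')&=1+(x-\mu)^\top\Sigma^{-1}(x'-\mu), & F(x,S)&=E\{w(x,X)W^2(S,Q)\},\\
\hat w(x,x')&=1+(x-\hat\mu)^\top\hat\Sigma^{-1}(x'-\hat\mu), & F_n(x,S)&=\frac1n\sum_{i=1}^n\hat w(x,X_i)W^2(S,Q_i).
\end{aligned}
$$

For $x\in\operatorname{supp}(X)$, the conditional Fréchet mean $Q^*(x)$ minimizes $E\{W^2(\cdot,Q)\mid X=x\}$ over $\mathbb S^d_{++}$. The regression model says that it also minimizes $F(x,\cdot)$. Outside the support, $Q^*(x)$ stands for the minimizer of $F(x,\cdot)$, as in Xu & Li (2025b, Property 1).

The estimator $\hat Q_n(x)$ minimizes $F_n(x,\cdot)$ over $\mathbb S^d_{++}$. Because the weights can be negative, a minimizer need not exist (Nguyen & Uribe, 2026). Existence with probability tending to one will be part of our conclusion.

### 2.2. Partial-effect setup

Split $X=(Y,Z)$ and $x=(y,z)$, where $Y\in\mathbb R^{p_1}$ contains the adjustment variables. The null hypothesis is
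$$
Q^*(y,z)=Q^*(y,z')\qquad(y\in\mathbb R^{p_1};\ z,z'\in\mathbb R^{p-p_1}).\tag{1}
$$
The population and empirical reference covariates are
$$
\tilde x=\bigl(y,\ \mu_Z+\Sigma_{ZY}\Sigma_{YY}^{-1}(y-\mu_Y)\bigr),\qquad
\hat x=\bigl(y,\ \hat\mu_Z+\hat\Sigma_{ZY}\hat\Sigma_{YY}^{-1}(y-\hat\mu_Y)\bigr).
$$
We index the full regression by $a=0$ and the reduced one by $a=1$. Their regressors are $u_0(x)=(1,x^\top)^\top$ and $u_1(x)=(1,y^\top)^\top$. Set
$$
\Xi_a=E\{u_a(X)u_a(X)^\top\},\qquad w_a(x,x')=u_a(x)^\top\Xi_a^{-1}u_a(x'),
$$
and define $\hat\Xi_a,\hat w_a$ with the sample average in place of $E$. Then
$$
w(x,\cdot)=w_0(x,\cdot),\quad w(\tilde x,\cdot)=w_1(x,\cdot),\quad
\hat w(x,\cdot)=\hat w_0(x,\cdot),\quad \hat w(\hat x,\cdot)=\hat w_1(x,\cdot).\tag{2}
$$
Indeed, $w_a$ is unchanged by an invertible linear transformation of $u_a$, so we may centre the covariates, which makes $\Xi_a$ block diagonal. This gives the first identity. The second follows because $\Sigma^{-1}(\tilde x-\mu)$ has blocks $\Sigma_{YY}^{-1}(y-\mu_Y)$ and $0$. The same argument applies to the empirical distribution.

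### 2.3. Optimal transport maps and differentials

We write $\mathrm d$ for differentiation in $S$, identifying first differentials with matrices and second differentials with symmetric operators on $\mathbb S^d$. The gradient of $B\mapsto\operatorname{tr}(B^{1/2})$ is $B^{-1/2}/2$. Hence
$$
2\,\mathrm d\phi(S,Q)=T_S^Q:=Q^{1/2}(Q^{1/2}SQ^{1/2})^{-1/2}Q^{1/2},
$$
which is the optimal transport map from $N(0,S)$ to $N(0,Q)$. The bounds in Lemma 3 of Appendix B justify every differentiation under an expectation below.

### 2.4. Assumptions

The following are the five assumptions of Xu & Li (2025b). Without loss of generality, we replace their polynomial envelopes by a common one, $\gamma(x)=C_0(1+\|x\|)^{C_0}$ with $C_0\ge1$. Assumptions 2–5 are imposed for every $x\in\operatorname{supp}(X)$, with constants free of $x$.

**Assumption 1.** $X$ is sub-Gaussian and $\Sigma\succ0$.

**Assumption 2.** Conditionally on $X=x$, almost surely $\gamma(x)^{-1}I_d\preceq Q\preceq\gamma(x)I_d$.

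**Assumption 3.** $Q^*(x)$ minimizes $F(x,\cdot)$.

**Assumption 4.** This minimizer is unique, and for some $\alpha_F\ge1$ and $\delta_F>0$,
$$
F(x,S)-F(x,Q^*(x))\ge\frac{\delta^{\alpha_F}}{\gamma(x)(1+\Delta)^{C_0}}
$$
whenever $0\le\delta\le\delta_F\le\Delta$ and $\delta\le\|S-Q^*(x)\|_{\rm F}\le\Delta$.

**Assumption 5.** $\lambda_{\min}\{\mathrm d^2F(x,Q^*(x))\}\ge\gamma(x)^{-1}$.

## 3. Test statistic and asymptotic theory

### 3.1. Test statistic

Let $\hat X_k$ be the empirical reference covariate of $X_k$. The statistic of Xu and Li is
$$
\mathcal T_n=\sum_{k=1}^n\bigl\|\hat H_k\{\hat Q_n(X_k)-\hat Q_n(\hat X_k)\}\bigr\|_{\rm F}^2,\qquad
\hat H_k=-\frac1n\sum_{i=1}^n\hat w(\hat X_k,X_i)\,\mathrm dT^{Q_i}_{\hat Q_n(\hat X_k)}.
$$
It may be given any value on the event that one of its ingredients is undefined.

### 3.2. Asymptotic null distribution

For an observation $r=(x',q)$, an evaluation point $x\in\operatorname{supp}(X)$ and $a=0,1$, define
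$$
\begin{aligned}
\tau_a(r;x)={}&w_a(x,x')\bigl(T^q_{Q^*(x)}-I_d\bigr)\\
&-E\Bigl[u_a(x)^\top\Xi_a^{-1}\{u_a(x')u_a(x')^\top-\Xi_a\}\Xi_a^{-1}u_a(X)\bigl(T^Q_{Q^*(x)}-I_d\bigr)\Bigr].
\end{aligned}\tag{3}
$$
Put $H_a(x)=-E\{w_a(x,X)\,\mathrm dT^Q_{Q^*(x)}\}$ and $A(x)=\{H_1(x)-H_0(x)\}H_0(x)^{-1}$. The influence function and kernel are
$$
\tau(r;x)=\tau_0(r;x)-\tau_1(r;x)+A(x)\tau_0(r;x),\qquad
\mathcal K(r,r')=E\langle\tau(r;X),\tau(r';X)\rangle_{\rm F}.
$$

**Theorem 1** (Xu & Li, 2025b, Theorem 2). *Let Assumptions 1–5 and the null hypothesis (1) hold. With probability tending to one, all the minimizers in $\mathcal T_n$ exist and are unique. Moreover,*
$$
\mathcal T_n\xrightarrow{d}\sum_{j\ge1}\lambda_j\zeta_j^2,
$$
*where the $\zeta_j$ are independent standard normal variables and the $\lambda_j$, which are summable, are the eigenvalues of the integral operator on $L^2(P)$ with kernel $\mathcal K$.*

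*Remark 1.* One may prefer not to impose (1) for every $z$. We also prove Theorem 1 with (1) replaced by
$$
\text{for each }x\in\operatorname{supp}(X):\quad Q^*(\tilde x)=Q^*(x),\ \text{ and Assumptions 3–5 hold at }\tilde x.\tag{1$'$}
$$
The original proof uses these properties of $\tilde x$. They hold, for example, when (1) is required only on the support and the support contains the points $\tilde x$.

*Remark 2.* Sub-Gaussianity enters only through the finiteness of all moments of $X$, so the theorem holds under that weaker condition. We neither use nor recover the nonasymptotic estimation bounds of Xu and Li, and we do not revisit their separate results on calibration and power.

## Appendix A. Proof of Theorem 1

A quantity indexed by $k\in[n]$ is called $\tilde O_p(c_n)$ if the maximum of its norm over $k$ is $O_p(n^\epsilon c_n)$ for every $\epsilon>0$. It need only be defined on events of probability tending to one.

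By Assumptions 1 and 2, $\|X\|$ and $\operatorname{tr}Q$ have moments of all orders. Thus $\hat\Xi_a-\Xi_a$ and $\hat\Xi_a^{-1}-\Xi_a^{-1}$ are $O_p(n^{-1/2})$. Since $E\max_k\|X_k\|^m\le nE\|X\|^m$ for every $m$, any polynomial in $\|X_k\|$ is $\tilde O_p(1)$.

Define
$$
f_a(x,S)=\operatorname{tr}S-2E\{w_a(x,X)\phi(S,Q)\},\qquad
\hat f_a(x,S)=\operatorname{tr}S-\frac2n\sum_{i=1}^n\hat w_a(x,X_i)\phi(S,Q_i).
$$
The weights average to one. By (2), therefore, $f_0,f_1,\hat f_0,\hat f_1$ equal $F(x,S)$, $F(\tilde x,S)$, $F_n(x,S)$, $F_n(\hat x,S)$, respectively, up to terms free of $S$. Lemma 4 in Appendix B shows that $Q^*(x)$ minimizes both $f_0(x,\cdot)$ and $f_1(x,\cdot)$, and that
$$
E\{w_a(x,X)T^Q_{Q^*(x)}\}=I_d,\qquad \lambda_{\min}\{H_a(x)\}\ge\gamma(x)^{-1}.\tag{A1}
$$

We use two lemmas, proved in Sections A.1 and A.2. Put
$$
\kappa=\frac1{4d^2},\qquad h=n^{-\kappa/(\alpha_F+2)},\qquad S_k=Q^*(X_k),\qquad B_k=\{S\in\mathbb S^d:\|S-S_k\|_{\rm F}\le h\}.
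$$
Because $h$ is a negative power of $n$, a quantity that is $\tilde O_p(h)$ is $o_p(1)$ uniformly in $k$.

**Lemma 1** (localization). *Let $a\in\{0,1\}$. With probability tending to one, simultaneously for all $k\in[n]$, the ball $B_k$ lies in $\mathbb S^d_{++}$, and $\hat f_a(X_k,\cdot)$ has a unique minimizer $\hat S_{ak}$ over $\mathbb S^d_{++}$, which belongs to $B_k$. Moreover,*
$$
\sup_{S\in B_k}\|\mathrm d^2\hat f_a(X_k,S)-H_a(X_k)\|=\tilde O_p(h).\tag{A2}
$$

Call a measurable function $g(r;x)$ with values in a Euclidean space *admissible* if
$$
Eg(R;x)=0\ \ (x\in\operatorname{supp}(X)),\qquad \|g\|_2^2:=E\|g(R_1;X_2)\|^2<\infty,\qquad E\|g(R_1;X_1)\|<\infty.
$$
On such functions define the random seminorm
$$
N_n(g)=\Bigl\{\sum_{k=1}^n\Bigl\|\frac1n\sum_{i=1}^ng(R_i;X_k)\Bigr\|^2\Bigr\}^{1/2}.
$$

**Lemma 2** (quadratic limit). *If $g$ is admissible, the operator on $L^2(P)$ with kernel $E\langle g(r;X),g(r';X)\rangle$ has summable eigenvalues $\lambda_j\geq0$, and $N_n(g)^2\xrightarrow{d}\sum_j\lambda_j\zeta_j^2$. In particular, $N_n(g)=O_p(1)$.*

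**Residual form of the influence function.** For $r=(x',q)$, let
$$
e_a(r;x)=T^q_{Q^*(x)}-E\{w_a(x',X)T^Q_{Q^*(x)}\},\qquad g_a(r;x)=u_a(x')\otimes e_a(r;x).
$$
Thus $e_a$ is the residual from the population linear regression of $T^Q_{Q^*(x)}$ on $u_a(X)$. Here $u\otimes e$ is the column whose entries are the matrix $e$ multiplied by the coordinates of $u$, so that $v^\top(u\otimes e)=(v^\top u)e$. The definition of $\Xi_a$ gives the normal equations $Eg_a(R;x)=0$.

Expand the braces in (3). The term arising from $-\Xi_a$ vanishes by (A1), and the remaining identity matrices cancel because $Ew_a(x',X)=1$. Hence $\tau_a(r;x)=w_a(x,x')e_a(r;x)$. Since $\mathrm{id}+A=H_1H_0^{-1}$,
$$
\tau(r;x)=L_0(x)g_0(r;x)-L_1(x)g_1(r;x),\qquad
L_a(x)m:=H_1(x)H_a(x)^{-1}\{u_a(x)^\top\Xi_a^{-1}m\}.\tag{A3}
$$

By Lemmas 3 and 4, the norms of $g_a$, $H_a$ and $H_a^{-1}$ are bounded by polynomials in $\|x\|$, $\|x'\|$ and $\operatorname{tr}q$. Also, $Q^*$ is measurable, being the unique minimizer of a jointly continuous function. So $g_0$, $g_1$ and $\tau$ are admissible.

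**An exact formula for the estimation error.** Let $m_{ak}=n^{-1}\sum_ig_a(R_i;X_k)$. Evaluating at $x=X_k$, we have
$$
m_{ak}=\frac1n\sum_{i=1}^nu_a(X_i)\otimes T^{Q_i}_{Q^*(x)}-\hat\Xi_a\Xi_a^{-1}E\{u_a(X)\otimes T^Q_{Q^*(x)}\}.
$$
Multiply by $u_a(X_k)^\top\hat\Xi_a^{-1}$ and use (A1) to obtain
$$
u_a(X_k)^\top\hat\Xi_a^{-1}m_{ak}=\frac1n\sum_{i=1}^n\hat w_a(X_k,X_i)T^{Q_i}_{S_k}-I_d=-\mathrm d\hat f_a(X_k,S_k).
$$
Work on the event of Lemma 1. Let $\bar H_{ak}$ be the average of $\mathrm d^2\hat f_a(X_k,\cdot)$ along the segment from $S_k$ to $\hat S_{ak}$. The gradient vanishes at $\hat S_{ak}$, so
$$
\bar H_{ak}(\hat S_{ak}-S_k)=u_a(X_k)^\top\hat\Xi_a^{-1}m_{ak}.\tag{A4}
$$
By (A1) and (A2), $\lambda_{\min}(\bar H_{ak})\ge\{2\gamma(X_k)\}^{-1}$ for all $k$, with probability tending to one. Now $\hat S_{0k}=\hat Q_n(X_k)$ and $\hat S_{1k}=\hat Q_n(\hat X_k)$. Therefore (A4) gives
$$
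\mathcal T_n=\sum_{k=1}^n\|\hat L_{0k}m_{0k}-\hat L_{1k}m_{1k}\|_{\rm F}^2,\qquad
\hat L_{ak}m:=\hat H_k\bar H_{ak}^{-1}\{u_a(X_k)^\top\hat\Xi_a^{-1}m\}.\tag{A5}
$$

**Passage to the limit.** Since $\hat H_k=\mathrm d^2\hat f_1(X_k,\hat S_{1k})$, (A2) gives $\hat H_k-H_1(X_k)=\tilde O_p(h)$. It also gives
$$
\bar H_{ak}^{-1}-H_a(X_k)^{-1}=\bar H_{ak}^{-1}\{H_a(X_k)-\bar H_{ak}\}H_a(X_k)^{-1}=\tilde O_p(h).
$$
Thus each factor of $\hat L_{ak}$ is within $\tilde O_p(h)$ of the corresponding factor of $L_a(X_k)$, and all factors are $\tilde O_p(1)$. Hence $\hat L_{ak}-L_a(X_k)=\tilde O_p(h)$. By (A3), (A5) and the triangle inequality,
$$
|\mathcal T_n^{1/2}-N_n(\tau)|\le\sum_{a=0}^1\Bigl\{\max_{k\in[n]}\|\hat L_{ak}-L_a(X_k)\|\Bigr\}N_n(g_a).
$$
The right side is $o_p(1)$ by Lemma 2 applied to $g_0$ and $g_1$. Lemma 2 applied to $\tau$ now proves the theorem. ∎

### A.1. Proof of Lemma 1

Fix $a$ and drop it from the notation. Within this proof, $f_k$ and $\hat f_k$ denote $f_a(X_k,\cdot)$ and $\hat f_a(X_k,\cdot)$. Then
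$$
f_k(S)=\operatorname{tr}S-2u(X_k)^\top b(S),\qquad \hat f_k(S)=\operatorname{tr}S-2u(X_k)^\top\hat b(S),
$$
where $b(S)=\Xi^{-1}E\{u(X)\phi(S,Q)\}$ and $\hat b(S)=\hat\Xi^{-1}n^{-1}\sum_iu(X_i)\phi(S,Q_i)$. Neither coefficient depends on $k$.

**Step 1: values of the objective.** We claim that
$$
\eta:=\sup_{S\succ0}\frac{\|\hat b(S)-b(S)\|}{(\operatorname{tr}S)^{1/2}}=O_p(n^{-\kappa})=O_p(h^{\alpha_F+2}).\tag{A6}
$$
Since $\phi(cS,Q)=c^{1/2}\phi(S,Q)$, it suffices to consider $\operatorname{tr}S=1$. The corresponding roots $S^{1/2}$ form a subset of the unit sphere in $\mathbb R^{d^2}$. For $0<\epsilon\le1$, this subset contains an $\epsilon$-net of at most $(3/\epsilon)^{d^2}$ points. Let
$$
G_n(S)=\frac1n\sum_{i=1}^nu(X_i)\phi(S,Q_i)-E\{u(X)\phi(S,Q)\}.
$$
By Lemma 3(i) and a variance calculation, $E\|G_n(S)\|\le Cn^{-1/2}$ at each net point, where $C$ denotes a constant. By the same lemma, $G_n$ is Lipschitz in $S^{1/2}$, with a random constant whose mean is bounded in $n$. Bounding the maximum over the net by the sum gives
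$$
E\sup_{\operatorname{tr}S=1}\|G_n(S)\|\le C(\epsilon^{-d^2}n^{-1/2}+\epsilon).
$$
This is $O(n^{-\kappa})$ for $\epsilon=n^{-\kappa}$. Finally, $\hat b-b=\hat\Xi^{-1}\{G_n-(\hat\Xi-\Xi)b\}$, and $b$ is bounded on $\{\operatorname{tr}S=1\}$. This proves (A6).

**Step 2: location of the minimizers.** By (A6) and Lemma 4(i),
$$
M:=\max_{k\in[n]}\Bigl\{(\operatorname{tr}S_k)^{1/2}+2\|u(X_k)\|\sup_{\operatorname{tr}S=1}\|\hat b(S)\|\Bigr\}=\tilde O_p(1).
$$
Suppose that $S\succ0$ satisfies $\hat f_k(S)\le\hat f_k(S_k)$, and put $t=(\operatorname{tr}S)^{1/2}$. Then $t^2-Mt\le\hat f_k(S)\le\hat f_k(S_k)\le2M^2$, so $t\le2M$. Consequently,
$$
\|S-S_k\|_{\rm F}\le5M^2,\qquad f_k(S)-f_k(S_k)\le6M\|u(X_k)\|\eta .
$$
Take $n$ so large that $h\le\delta_F$, and suppose also that $S\notin B_k$. By Lemma 4(ii), the bound of Assumption 4 applies to $f_k$ with $\delta=h$ and $\Delta=\delta_F+5M^2$. It yields
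$$
1\le6M\|u(X_k)\|\,\gamma(X_k)(1+\delta_F+5M^2)^{C_0}\,\eta h^{-\alpha_F}.
$$
The right side does not involve $S$ and is $\tilde O_p(h^2)$. Hence, with probability tending to one, $\hat f_k>\hat f_k(S_k)$ outside $B_k$ for every $k$.

Also $h\max_k\gamma(X_k)=o_p(1)$. By Lemma 4(i), with probability tending to one,
$$
S\succeq\{2\gamma(X_k)\}^{-1}I_d\qquad(S\in B_k,\ k\in[n]).\tag{A7}
$$
On these events, $B_k$ is a compact subset of $\mathbb S^d_{++}$. So $\hat f_k$ attains its global minimum, and does so only in $B_k$.

**Step 3: the Hessian.** By (A7), Lemma 3(ii) and the law of large numbers for $\|u(X_i)\|\operatorname{tr}(Q_i^{1/2})$,
$$
\sup_{B_k}\bigl(\|\mathrm d^3f_k\|+\|\mathrm d^3\hat f_k\|\bigr)=\tilde O_p(1).\tag{A8}
$$
Let $D_k=\hat f_k-f_k$. Since $\alpha_F\ge1$, (A6) gives $\sup_{B_k}|D_k|=\tilde O_p(h^3)$. Taylor's theorem and (A8) give, uniformly over $V\in\mathbb S^d$ with $\|V\|_{\rm F}=1$,
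$$
h^2\langle V,\mathrm d^2D_k(S_k)V\rangle_{\rm F}=D_k(S_k+hV)+D_k(S_k-hV)-2D_k(S_k)+\tilde O_p(h^3)=\tilde O_p(h^3).
$$
The operator $\mathrm d^2D_k(S_k)=\mathrm d^2\hat f_k(S_k)-H(X_k)$ is symmetric, so its norm is $\tilde O_p(h)$. By (A8), $\mathrm d^2\hat f_k$ varies by $\tilde O_p(h)$ over $B_k$. This proves (A2).

By (A1) and (A2), with probability tending to one every $\hat f_k$ is strictly convex on $B_k$. Its minimizer is then unique. ∎

### A.2. Proof of Lemma 2

We first show that, for admissible $g$ and $\epsilon>0$,
$$
\limsup_{n\to\infty}\Pr\{N_n(g)>2\epsilon\}\le\|g\|_2^2/\epsilon^2.\tag{A9}
$$
Given $X_k$, the terms $g(R_i;X_k)$ with $i\ne k$ are independent and centred. Therefore
$$
E\sum_{k=1}^n\Bigl\|\frac1n\sum_{i\ne k}g(R_i;X_k)\Bigr\|^2=\frac{n-1}n\|g\|_2^2 .
$$
For the terms with $i=k$, the variables $\xi_k=\|g(R_k;X_k)\|$ are independent, identically distributed and integrable. Hence $n^{-2}\sum_k\xi_k^2\le(n^{-1}\max_k\xi_k)(n^{-1}\sum_k\xi_k)\to0$ almost surely. The triangle and Markov inequalities give (A9).

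The operator $(\Gamma\varphi)(x)=E\{g(R;x)\varphi(R)\}$ on $L^2(P)$ is Hilbert–Schmidt, and $\Gamma^*\Gamma$ has the kernel stated in the lemma. Its singular value decomposition (Hsing & Eubank, 2015, Ch. 4) reads
$$
g(r;x)=\sum_{j:\lambda_j>0}\lambda_j^{1/2}\varphi_j(r)\psi_j(x),\qquad\sum_j\lambda_j=\|g\|_2^2.
$$
The series converges in $\|\cdot\|_2$, and the $\varphi_j$ and the $\psi_j$ are orthonormal under the laws of $R$ and $X$, respectively. Each $\varphi_j$ is orthogonal to the null space of $\Gamma$. Since $\Gamma1=0$, it follows that $E\varphi_j(R)=0$.

Let $g^J$ be the sum of the first $J$ terms, or of all terms if there are fewer. It is admissible by the Cauchy–Schwarz inequality. With $\zeta_{nj}=n^{-1/2}\sum_i\varphi_j(R_i)$,
$$
N_n(g^J)^2=\sum_{j,l\le J}(\lambda_j\lambda_l)^{1/2}\zeta_{nj}\zeta_{nl}\,\frac1n\sum_{k=1}^n\langle\psi_j(X_k),\psi_l(X_k)\rangle\xrightarrow{d}\sum_{j\le J}\lambda_j\zeta_j^2,
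$$
by the multivariate central limit theorem, the law of large numbers and Slutsky's lemma. These limits converge almost surely to $\sum_j\lambda_j\zeta_j^2$ as $J\to\infty$. Applying (A9) to $g-g^J$ gives
$$
\limsup_{n\to\infty}\Pr\{|N_n(g)-N_n(g^J)|>2\epsilon\}\le\epsilon^{-2}\sum_{j>J}\lambda_j\longrightarrow0\qquad(J\to\infty).
$$
These three convergences are the hypotheses of the approximation theorem for weak limits (Billingsley, 1999, Theorem 3.2). It gives $N_n(g)\xrightarrow{d}(\sum_j\lambda_j\zeta_j^2)^{1/2}$. ∎

## Appendix B. Technical lemmas

Formula (B1) below is a form of the classical integral representation of the geometric mean of $S^{-1}$ and $Q$ (Kubo & Ando, 1980). Lemma 4(i) is a known bound for barycentres; see Agueh & Carlier (2011) and Bhatia et al. (2019). We include the proofs.

**Lemma 3.** *Let $S,S',Q\in\mathbb S^d_{++}$.*

*(i) We have $0\le\phi(S,Q)\le(\operatorname{tr}S\,\operatorname{tr}Q)^{1/2}$ and $|\phi(S,Q)-\phi(S',Q)|\le(\operatorname{tr}Q)^{1/2}\|S^{1/2}-S'^{1/2}\|_{\rm F}$.*

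*(ii) The matrix $T_S^Q$ is smooth in $S$ and nondecreasing in $Q$ for the order $\preceq$. For every $j\ge0$,*
$$
\|\mathrm d^jT_S^Q\|\le j!\,\lambda_{\min}(S)^{-j-1/2}\operatorname{tr}(Q^{1/2}),
$$
*where $\mathbb S^d$ carries the Frobenius norm.*

*Proof.* The number $\phi(S,Q)$ is the nuclear norm $\|S^{1/2}Q^{1/2}\|_*$. Part (i) follows from the triangle inequality and $\|BB'\|_*\le\|B\|_{\rm F}\|B'\|_{\rm F}$.

For (ii), apply $B^{-1/2}=(2/\pi)\int_0^\infty(B+t^2I_d)^{-1}dt$ to $B=Q^{1/2}SQ^{1/2}$. This gives
$$
T_S^Q=\frac2\pi\int_0^\infty U_t\,dt,\qquad U_t=(S+t^2Q^{-1})^{-1}.\tag{B1}
$$
Inversion reverses the order $\preceq$, so $U_t$ is nondecreasing in $Q$.

The $j$th differential of $U_t$ in unit directions $V_1,\ldots,V_j$ is $(-1)^j\sum_\sigma U_tV_{\sigma(1)}U_t\cdots V_{\sigma(j)}U_t$, summed over permutations. With $s=\lambda_{\min}(S)$, its Frobenius norm is at most
$$
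j!\,s^{-j}\operatorname{tr}U_t\le j!\,s^{-j}\operatorname{tr}\{(sI_d+t^2Q^{-1})^{-1}\}.
$$
The last trace has integral $(\pi/2)s^{-1/2}\operatorname{tr}(Q^{1/2})$ over $t>0$. This justifies differentiating (B1) under the integral and proves the bound. ∎

**Lemma 4.** *Let Assumptions 1–5 hold, together with (1) or (1′). After enlarging $C_0$ if necessary, the following hold for all $x\in\operatorname{supp}(X)$ and $a=0,1$.*

*(i) We have $\gamma(x)^{-1}I_d\preceq Q^*(x)\preceq\gamma(x)I_d$.*

*(ii) The matrix $Q^*(x)$ minimizes $f_a(x,\cdot)$, and the bounds of Assumptions 4 and 5 hold with $f_a$ in place of $F$. In particular, (A1) holds.*

*Proof.* Put $S=Q^*(x)$. The first-order condition for the conditional Fréchet mean is $E(T_S^Q\mid X=x)=I_d$. Since $T_S^{cI_d}=c^{1/2}S^{-1/2}$, Assumption 2 and monotonicity in $Q$ give
$$
\gamma(x)^{-1/2}S^{-1/2}\preceq I_d\preceq\gamma(x)^{1/2}S^{-1/2}.
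$$
This is (i).

For $a=0$, part (ii) restates Assumptions 3–5. For $a=1$ under (1′), it restates them at $\tilde x$, since $1+\|\tilde x\|\le C(1+\|x\|)$.

For $a=1$ under (1), fix $x=(y,z)$ and $S'\succ0$. The function
$$
z'\longmapsto F((y,z'),S')-F((y,z'),Q^*(x))
$$
is affine and nonnegative on all of $\mathbb R^{p-p_1}$, hence constant. It follows that $F(\tilde x,\cdot)$ and $F(x,\cdot)$ differ by a constant, so the case $a=1$ reduces to $a=0$.

Finally, $\mathrm df_a(x,S)=I_d-E\{w_a(x,X)T_S^Q\}$ and $\mathrm d^2f_a(x,S)=H_a(x)$ at $S=Q^*(x)$. The first-order condition and the bound of Assumption 5 therefore give (A1). ∎
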